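# On Simulated Annealing for Pairwise Objective Functions: Exponential Relaxation Needs a Linear Barrier in Some Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing with single-site moves for real functions of $n$ variables over $q$ letters that are sums of terms in at most two variables. Let $\Gamma$ be the supremum of Hajek's escape depth when arbitrary one-variable terms (external fields) are added to the function. We prove that at every inverse temperature $\beta$, and in every field, the Metropolis chain has relaxation time at most $(nq)^{O(1)}\exp(4\beta\Gamma+5\sqrt{n\beta\Gamma})$. Nothing is assumed about the graph, the signs or the sizes of the interactions. For fixed $q$, it follows that relaxation is subexponential at every fixed temperature, uniformly in the field, if and only if $\Gamma=o(n)$. This fails for terms in three variables. For pairwise functions we also show that the Gibbs weights of the distance levels around any configuration are log-concave up to the factor $e^{2\beta\Gamma}$, and we derive run-time bounds for logarithmic cooling.

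## 1 Introduction

Simulated annealing goes back to Kirkpatrick et al. [11] and Černý [6], who proposed to minimise a function by running the Metropolis chain at a falling temperature. Its general theory rests on one parameter, the depth $d$ of the deepest local minimum.

At a constant inverse temperature $\beta$, the relaxation time is of order $e^{\beta d}$ when the optimum is unique, as shown by Holley and Stroock [9]. For the temperatures $C/\ln(k+2)$, Hajek [8] proved that the chain converges to the optimum exactly when $C\ge d$. Rates are given in [5,15]. The constants in these results depend on the configuration space and can be exponential in the number $n$ of variables. Even for $d=1$, they need not improve on exhaustive search.

Albrecht and Wong [2] set out to remove this dependence. They stated that $n^{O(d)}+\log^{O(1)}(1/\delta)$ steps suffice for confidence $1-\delta$. In that generality the bound is false (see Example 2, and compare the lower bound for matchings in [16]). The reason is entropy: a valley can be hard to leave because its exits are few, although they are low.

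The question behind [2] remains: for which problems does depth control time? Known positive answers use additional structure. Examples are the alternating paths of Jerrum and Sinclair [10], the cut-width bound of Berger et al. [3], and the bipartite pathwidth of Dyer et al. [7]. In each case the structure supplies paths that are both low and well spread. A bound on the depth supplies low paths only, and these might all pass through a few configurations.

We answer the question on the exponential scale for all *pairwise* functions. These include Ising and Potts models with arbitrary couplings, weighted Max-Cut and weighted Max-2-SAT. The depth $d$ itself is not sufficient even here (Example 3). The right parameter is the *stable depth* $\Gamma$, the supremum of $d$ over all external fields. If $\tau^*_\beta$ is the relaxation time in the worst field, then Theorem 2 gives

$$\beta\Gamma-n\ln q-\ln 2\;\le\;\ln\tau^*_\beta\;\le\;4\beta\Gamma+5\sqrt{n\beta\Gamma}+O(\ln nq).$$

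Thus exponentially slow relaxation at any fixed temperature forces an energy barrier of linear height in some field. In contrast, there are functions with terms in three variables that have $\Gamma=O(1)$ and exponential relaxation time (Proposition 1). For barriers between the distance levels of a pairwise function, we remove the dependence on $n$ altogether (Theorem 3).

Theorem 4 draws the consequences for logarithmic cooling with a suitable constant $C$. Up to polynomial factors, a pairwise function with fixed $q$ and $0<\Gamma=o(n)$ is minimised exactly in $\exp(O(n^{2/3}\Gamma^{1/3}))$ steps, for most fields with independent entries of bounded density. For arbitrary functions, a bound of the shape proposed in [2] holds if $d$ is replaced by $\Gamma$ and the aim is to visit a configuration within $\varepsilon n$ of the optimum value.

Our starting point is a classical fact about two copies of an Ising model: on the sites where they differ, they form a zero-field model at half the temperature. It underlies the duplicate-variable method [13] and the dynamics studied in [4]. We apply it repeatedly to a bottleneck. Each round halves the temperature and, on average, at least halves the entropy, while the bottleneck survives. Eventually too little entropy is left to account for it. To our knowledge, this iteration and the resulting bounds are new. The approximation statement in Theorem 4 uses a simpler idea, improving paths, as in [16,18]. See [14] for another approach to optimisation before equilibrium.

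## 2 Preliminaries

The configuration space is $\mathcal F=Q^n$, where $q=|Q|\ge2$, and $\mathrm{dist}$ denotes the Hamming distance. The neighbourhood of $x$ consists of the $m=n(q-1)+1$ configurations at distance at most one. A path changes one letter at a time. For an objective function $\mathcal Z:\mathcal F\to\mathbb R$, let $\mathcal F_{\min}$ be the set of minimisers and $R=\max\mathcal Z-\min\mathcal Z$. We call $\mathcal Z$ *pairwise* if

$$\mathcal Z(x)=\sum_i\mathcal Z_i(x_i)+\sum_{i<j}\mathcal Z_{ij}(x_i,x_j).\tag{1}$$

At inverse temperature $\beta\ge0$, the chain moves from $x$ to a neighbour $y\ne x$ with probability

$$P_\beta(x,y)=\frac1m\min\{1,e^{-\beta(\mathcal Z(y)-\mathcal Z(x))}\},\tag{2}$$

and otherwise stays at $x$. It is reversible with respect to $\pi_\beta(x)\propto e^{-\beta\mathcal Z(x)}$. Its relaxation time is $\tau_\beta(\mathcal Z)=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. We omit $\beta$ when it is fixed.

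Logarithmic annealing with constant $C>0$ performs its $k$-th step at

$$\beta_k=\frac{\ln(k+2)}{C}.\tag{3}$$

We write $\mathbf a(k)$ for the distribution after $k$ steps.

**Definition 1** *The depth of $x\notin\mathcal F_{\min}$ is the least $t\ge0$ for which some path leads from $x$ to a strictly better configuration without exceeding $\mathcal Z(x)+t$. The escape depth $d(\mathcal Z)$ is the largest of these depths, and is zero if $\mathcal Z$ is constant.*

**Definition 2** *A field is a function $h(x)=\sum_ih_i(x_i)$. The stable depth of $\mathcal Z$ is $\Gamma=\sup_h d(\mathcal Z+h)$.*

Adding a field does not change $\Gamma$. To see that $\Gamma$ is finite, go from $x$ to $y$ by changing the letters in increasing order of $h_i(y_i)-h_i(x_i)$. On this *sorted path* we have $h\le\max\{h(x),h(y)\}$. So $\mathcal Z+h$ exceeds the larger of its end values by at most the oscillation of $\mathcal Z$ on the path. In particular, $\Gamma\le R$.

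**Example 1** Let $y$ minimise $\mathcal Z+h$. Exchange the letters of $x$ and $y$ one site at a time, obtaining pairs $(x_t,y_t)$. The sum $h(x_t)+h(y_t)$ is constant, and $y_t$ is no better than $y$. Hence the rise of $\mathcal Z+h$ along $x_t$ is at most the rise of $\mathcal Z(x_t)+\mathcal Z(y_t)$. If $|\mathcal Z_{ij}|\le1$ and the interaction graph has cut-width $\xi$, this gives $\Gamma\le4\xi$.

The stable depth can be much smaller than the cut-width. Let $x$ range over the edge subsets of a graph of maximum degree $\Delta$, and let $\mathcal Z(x)=\sum_v(\deg_xv-b_v)^2$. At each vertex, pair as many edges of $x\setminus y$ as possible with edges of $y\setminus x$, and exchange along the resulting trails, as in [10]. At any time at most two pairs are half exchanged. At all other vertices, the absolute difference of the two degrees is no larger than at the start. So $\Gamma\le\Delta^2$, even on an expander.

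**Example 2** On $\{0,1\}^n$, $n\ge3$, put $\mathcal Z(0)=0$. Put $\mathcal Z=1$ on vectors of odd weight and $\mathcal Z=2$ elsewhere. Then $d=1$, and adjacent values differ by exactly one, as required in [2]. From the uniform start,

$$\mathbf a_x(k)\le2^{-n}e^{\beta_k(2-\mathcal Z(x))}.$$

This follows by induction, since the right-hand side is nondecreasing in $k$ and invariant under $P_{\beta_k}$. Thus $\mathbf a_0(k)\le2^{-n}(k+2)^{2/C}$, and every fixed $C$ needs exponentially many steps. For large fixed $C$, the classical estimates give convergence within $2^{O(n)}$ steps, so the side condition on convergence in [2] is met too.

For $S\subseteq\mathcal F$, put $\mathrm{flow}(S)=\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)$. Let $\partial S$ be the set of configurations outside $S$ that have a neighbour in $S$. A *wall* $W$ of $S$ is obtained by choosing, from each edge between $S$ and its complement, an endpoint of least weight. Since $\pi(x)P(x,y)=\min\{\pi(x),\pi(y)\}/m$ on edges,

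$$\pi(W)/m\le\mathrm{flow}(S)\le\pi(\partial S).\tag{4}$$

We use the following form of Cheeger's inequality.

**Theorem 1** [12,17] *Let $\Phi$ be the minimum of $\mathrm{flow}(S)/\pi(S)$ over $0<\pi(S)\le1/2$. Then*

$$\frac1{2\Phi}\le\tau\le\frac2{\Phi^2}.$$

*For $\emptyset\ne U\subsetneq\mathcal F$, let $\Phi_U$ be the minimum of the same ratio over nonempty $S\subseteq U$. Then the submatrix of $P$ indexed by $U$ has norm at most $1-\Phi_U^2/2$ on $\ell^2(\pi)$.*

All eigenvalues are at least $-1+2/m$, because $P(x,x)\ge1/m$. The spectral expansion therefore gives

$$\|P^t(x,\cdot)-\pi\|_{TV}\le\frac{e^{-t/\max\{\tau,m\}}}{\min_y\pi(y)}.\tag{5}$$

**Example 3** For $x,y\in\{0,1\}^N$, let $\mathcal Z(x,y)=|x||y|/N$, where $|x|$ counts the ones. This function is pairwise and has $d=0$. The set $S=\{|x|>|y|\}$ has unnormalised weight at least $2^N-1$, and $\partial S\subseteq\{|x|=|y|\}$. For $\beta\ge100$, splitting at $|x|=N/10$ bounds the weight of $\partial S$ by $2^{0.94N}+(4/e)^N$. Hence $\tau$ is exponential in $N$, and the supremum over fields cannot be dropped.

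## 3 Convergence Analysis

Unless stated otherwise, $\mathcal Z$ is pairwise.

Choose a set of one or two letters at every site. Let $D$ be the set of sites with two letters, and label these letters by $+1$ and $-1$. Each $\sigma\in\{\pm1\}^D$ then describes a configuration $x^\sigma$. By (1), $\mathcal Z(x^\sigma)$ is a multilinear polynomial in $\sigma$ of degree at most two.

**Definition 3** *The homogeneous quadratic part $E(\sigma)=\sum_{i<j\text{ in }D}J_{ij}\sigma_i\sigma_j$ of this polynomial is called a section of $\mathcal Z$.*

The coefficient $J_{ij}$ depends only on $\mathcal Z_{ij}$ and on the letters chosen at $i$ and $j$. So keeping only the terms inside a subset $D'\subseteq D$ gives another section, denoted by $E_{D'}$.

We use two partitions of pairs. The first sorts the pairs $(x,y)\in\mathcal F^2$ by their *type* $v=(\{x_i,y_i\})_{i\le n}$. The pairs of type $v$ are exactly the pairs $(x^\sigma,x^{-\sigma})$ for this choice of letters. If $E^v$ is the corresponding section, the linear terms cancel and

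$$\pi_\beta(x^\sigma)\,\pi_\beta(x^{-\sigma})=\kappa_v\,e^{-2\beta E^v(\sigma)},\tag{6}$$

where $\kappa_v>0$ does not depend on $\sigma$.

The second partition applies within a section $E$. It sorts the pairs $(\sigma,\sigma')$ by their *difference* $v=\sigma-\sigma'$. Put $D_v=\{i\in D:v_i=0\}$, and let $u=v/2$ on $D\setminus D_v$. The pairs with difference $v$ are exactly $((\rho,u),(\rho,-u))$ with $\rho\in\{\pm1\}^{D_v}$. The terms joining $D_v$ to its complement cancel, so for every $b\ge0$

$$e^{-bE(\rho,u)}\,e^{-bE(\rho,-u)}=\kappa'_v\,e^{-2bE_{D_v}(\rho)},\tag{7}$$

where $\kappa'_v>0$ does not depend on $\rho$.

**Lemma 1** *In every section $E$, each $\sigma$ is joined to $-\sigma$ by a path on which $E\le E(\sigma)+\Gamma$.*

**Proof:** Let $\sigma^*$ minimise $E$, and let $\eta>0$. Since $\mathcal Z(x^\sigma)-E(\sigma)$ is affine, there is a field $h$ with

$$(\mathcal Z+h)(x^\sigma)=E(\sigma)+\eta\,\mathrm{dist}(\sigma,\sigma^*).$$

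Make $h$ so large on the letters not chosen that every other configuration exceeds all these values by more than $\Gamma$. Then $x^{\sigma^*}$ is the only minimiser of $\mathcal Z+h$.

Repeated use of $d(\mathcal Z+h)\le\Gamma$ leads from $x^\sigma$ to $x^{\sigma^*}$ without exceeding the initial value by more than $\Gamma$. This path uses only chosen letters, and $E\le E(\sigma)+\eta n+\Gamma$ on it. The same holds for $-\sigma$, because $E$ is even. Join the two paths and let $\eta\to0$, noting that $E$ takes finitely many values. **q.e.d.**

We write $H$ for Shannon entropy with natural logarithms, and $\mathrm{ent}(p)$ for the entropy of a coin with bias $p$. The next lemma is an inequality of a known kind for the binary adder channel (cf. [1]). We include its proof.

**Lemma 2** *If $X,Y\in\{\pm1\}^D$ are independent and identically distributed, then $H(X\mid X-Y)\le H(X)/2$.*

**Proof:** We use the standard bounds [19]

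$$4p(1-p)\ln2\le\mathrm{ent}(p)\le2\sqrt{p(1-p)}\,\ln2.$$

Consider two independent signs with biases $p$ and $p'$. Their difference determines them unless they agree. With $\alpha=pp'$ and $\alpha'=(1-p)(1-p')$, their joint entropy given the difference is

$$(\alpha+\alpha')\,\mathrm{ent}\Big(\frac{\alpha}{\alpha+\alpha'}\Big)\le2\sqrt{\alpha\alpha'}\,\ln2\le\big(p(1-p)+p'(1-p')\big)\ln2\le\frac{\mathrm{ent}(p)+\mathrm{ent}(p')}4.$$

So the difference carries at least three quarters of their joint entropy. Given $X_{<i}$ and $Y_{<i}$, the signs $X_i$ and $Y_i$ are independent. By the chain rule,

$$H(X-Y)\ge\sum_iH(X_i-Y_i\mid X_{<i},Y_{<i})\ge\tfrac34\big(H(X)+H(Y)\big).$$

Finally, $H(X\mid X-Y)=2H(X)-H(X-Y)$. **q.e.d.**

**Definition 4** *Let $E$ be a section, $b\ge0$, and $w=e^{-bE}$. A trap is a pair of sets $\emptyset\ne A\subseteq B\subseteq\{\pm1\}^D$ such that $B$ contains all neighbours of $A$ and $A\cap(-A)=\emptyset$. Its leak is $\ell=\ln\big(w(B)/w(A)\big)$. Its entropy is that of the distribution $w/w(A)$ on $A$.*

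The function $\psi(t)=\ln(1+e^{-t})$ is convex and decreasing. The following lemma is the main step.

**Lemma 3** *For every integer $j\ge0$, every section and every $b\ge0$, a trap with entropy $H$ has leak*

$$\ell\ge2^{-j}\,\psi\big(2^jb\Gamma+2^{-j}H\big).$$

**Proof:** We use induction on $j$. For $j=0$, let $\sigma$ be a heaviest element of $A$. Then $w(\sigma)\ge e^{-H}w(A)$. The path of Lemma 1 ends at $-\sigma\notin A$. Its first point outside $A$ lies in $B$ and has weight at least $e^{-b\Gamma}w(\sigma)$. Hence $w(B)/w(A)\ge1+e^{-b\Gamma-H}$.

Assume the statement for $j$. For each difference $v$, define

$$A_v=\{\rho:(\rho,u),(\rho,-u)\in A\},\qquad B_v=\{\rho:(\rho,u),(\rho,-u)\in B\}.$$

Changing one sign of $\rho$ moves both members of the pair to neighbours. So $B_v$ contains all neighbours of $A_v$. If both $\rho$ and $-\rho$ were in $A_v$, then $(\rho,u)$ and $(-\rho,-u)$ would be in $A$, which is excluded. Thus every nonempty $A_v$ gives a trap $(A_v,B_v)$ for the weight $w_v=e^{-2bE_{D_v}}$. Denote its leak and entropy by $\ell_v$ and $H_v$.

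Draw $X$ and $Y$ independently from $w/w(A)$ on $A$, and put $V=X-Y$. By (7),

$$\Pr\{V=v\}=\frac{\kappa'_vw_v(A_v)}{w(A)^2}.$$

Given $V=v$, the common part $\rho$ has the distribution $w_v/w_v(A_v)$ on $A_v$. So Lemma 2 gives $\mathbf E\,H_V\le H/2$. Moreover,

$$\mathbf E\,e^{\ell_V}\le\sum_v\frac{\kappa'_vw_v(B_v)}{w(A)^2}=\frac{w(B)^2}{w(A)^2}=e^{2\ell},$$

and therefore $\mathbf E\,\ell_V\le2\ell$ by Jensen's inequality. The induction hypothesis at $2b$ and the properties of $\psi$ now give

$$2\ell\ge2^{-j}\,\mathbf E\,\psi\big(2^{j+1}b\Gamma+2^{-j}H_V\big)\ge2^{-j}\,\psi\big(2^{j+1}b\Gamma+2^{-j-1}H\big).$$

This is the statement for $j+1$. **q.e.d.**

**Theorem 2** *Let $\mathcal Z$ be pairwise with stable depth $\Gamma$. For every $\beta\ge0$,*

$$\tfrac12\,q^{-n}e^{\beta\Gamma}\;\le\;\sup_h\tau_\beta(\mathcal Z+h)\;\le\;512\,n^2m^2\exp\big(4\beta\Gamma+5\sqrt{n\beta\Gamma}\big).$$

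**Proof:** We absorb the field into $\mathcal Z$. For the upper bound, let $0<\pi(S)\le1/2$, let $W$ be a wall of $S$, and put $\delta=\pi(W)/\pi(S)$. We claim that for every $r=2^j$ with $j\ge0$,

$$\delta\ge\frac1{4r}\exp\Big(-2r\beta\Gamma-\frac{n\ln2}{r}\Big).\tag{8}$$

We may assume $\delta\le1/2$. Put

$$A_1=S\setminus W,\qquad A_2=(\mathcal F\setminus S)\setminus W,\qquad B_i=A_i\cup W.$$

No edge joins $A_1$ to $A_2$, so $B_i$ contains all neighbours of $A_i$. Both $A_i$ have probability at least $(1-\delta)\pi(S)$. Hence $\pi(B_i)/\pi(A_i)\le1/(1-\delta)$.

For each type $v$, let $A^v$ be the set of $\sigma$ with $(x^\sigma,x^{-\sigma})\in A_1\times A_2$. Define $B^v$ in the same way from $B_1\times B_2$. Then $B^v$ contains all neighbours of $A^v$. Also $A^v\cap(-A^v)=\emptyset$, because $A_1$ and $A_2$ are disjoint. With $w^v=e^{-2\beta E^v}$, equation (6) gives

$$\sum_v\kappa_vw^v(A^v)=\pi(A_1)\pi(A_2),\qquad\sum_v\kappa_vw^v(B^v)=\pi(B_1)\pi(B_2).$$

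So some type yields a trap with leak at most $-2\ln(1-\delta)\le4\delta\ln2$. Its entropy is at most $n\ln2$. Apply Lemma 3 with $b=2\beta$, and use $\psi(t)\ge e^{-t}\ln2$ for $t\ge0$. This proves (8).

It remains to choose $r$. Put $r_0=\sqrt{n\ln2/(2\beta\Gamma)}$, which may be infinite, and $T=\sqrt{2n\beta\Gamma\ln2}$. We bound the sum $2r\beta\Gamma+(n\ln2)/r$ in three cases.

- If $r_0<1$, take $r=1$. The sum is at most $2\beta\Gamma+T$.
- If $1\le r_0\le n$, take $r$ within a factor $\sqrt2$ of $r_0$. The sum is at most $3T/\sqrt2\le\frac52\sqrt{n\beta\Gamma}$.
- If $r_0>n$, take $n/2<r\le n$. The sum is at most $T+2\ln2$.

In all cases, (4) and (8) give

$$\Phi\ge\frac1{16nm}\exp\Big(-2\beta\Gamma-\frac52\sqrt{n\beta\Gamma}\Big).$$

Theorem 1 yields the upper bound.

The lower bound is the standard argument of [9]. It is trivial for $\Gamma=0$. Otherwise, choose a field and a configuration $x$ whose depth $t>0$ is arbitrarily close to $\Gamma$. Let $S$ be the set reachable from $x$ through values strictly below $\mathcal Z(x)+t$. It contains no optimum, so both $S$ and its complement have probability at least $\pi(x)$. Also $\pi(\partial S)\le q^ne^{-\beta t}\pi(x)$. Hence $\Phi\le q^ne^{-\beta t}$, and Theorem 1 applies. **q.e.d.**

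**Corollary 1** *Fix $q$, and let $\mathcal Z^{(n)}$ be pairwise functions on $Q^n$ with stable depths $\Gamma_n$. Then $\sup_h\tau_\beta(\mathcal Z^{(n)}+h)=e^{o(n)}$ for every fixed $\beta$ if and only if $\Gamma_n=o(n)$.*

**Proof:** Sufficiency follows from the upper bound. If $\Gamma_n\ge\gamma n$ infinitely often for some $\gamma>0$, apply the lower bound with $\beta=2\gamma^{-1}\ln q$. **q.e.d.**

In Lemma 3, a pair leaves its trap as soon as one member does. For distance levels we can make both members cross at the same moment, and then no entropy term remains.

Let $\chi(x)=\sum_i\chi_i(x_i)$ with $\chi_i:Q\to\{0,1\}$, and put $p(t)=\pi_\beta\{\chi=t\}$. For example, $\chi$ may be the distance to a fixed optimum or the number of positive spins.

**Theorem 3** *Let $\mathcal Z$ be pairwise. For all $\beta\ge0$ and all integers $s\le t\le s'$,*

$$p(t)\,p(s+s'-t)\ge e^{-2\beta\Gamma}p(s)\,p(s').\tag{9}$$

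*In particular, $p(t)\ge e^{-2\beta\Gamma}\min\{p(s),p(s')\}$.*

**Proof:** Fix integers $r,r'$ of equal parity with $|r'|\le|r|$. For a section $E$, a vector $\gamma\in\{0,\pm1\}^D$ and $b\ge0$, let $z(r)$ be the sum of $e^{-bE(\sigma)}$ over all $\sigma$ with $\gamma\cdot\sigma=r$. We show by induction on $j$, for all $E,\gamma,b$ at once, that

$$z(r')\ge2^{-n/2^j}e^{-b\Gamma}z(r).\tag{10}$$

For $j=0$, assume $z(r)>0$ and take a heaviest $\sigma$ with $\gamma\cdot\sigma=r$. Its weight is at least $2^{-n}z(r)$. Along the path of Lemma 1, the scalar product with $\gamma$ moves from $r$ to $-r$ in steps $0,\pm2$. So it takes the value $r'$, which proves (10).

For the inductive step, note that both members of a pair $((\rho,u),(\rho,-u))$ have scalar product $r$ exactly when $\gamma\cdot u=0$ and $\gamma\cdot\rho=r$. By (7),

$$z(r)^2=\sum_{v:\ \gamma\cdot v=0}\kappa'_v\,z_v(r),$$

where $z_v$ is formed from $E_{D_v}$, the restriction of $\gamma$, and $2b$. The same identity holds for $r'$, with the same coefficients. Apply (10) to each $z_v$ and take square roots. This gives (10) for $j+1$. Letting $j\to\infty$, we obtain $z(r')\ge e^{-b\Gamma}z(r)$.

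Now expand both products in (9) by (6). On the pairs of one type, $\chi(x^\sigma)+\chi(x^{-\sigma})$ is constant, and $\chi(x^\sigma)-\chi(x^{-\sigma})=\gamma\cdot\sigma$ for a vector $\gamma$ as above. Only types for which the constant is $s+s'$ contribute. For each of them, use $b=2\beta$, $r=s-s'$ and $r'=2t-s-s'$. Summation gives (9).

Finally, let $t^*$ maximise $p$. If $t\le t^*$, then (9) for $s\le t\le t^*$ gives $p(t)\ge e^{-2\beta\Gamma}p(s)$. Otherwise use $t^*\le t\le s'$. **q.e.d.**

The constant $2$ in (9) is optimal. For two bits with cost one for disagreement, $\Gamma=1$ and $p(1)^2=4e^{-2\beta}p(0)p(2)$.

Next we show that the restriction to pairwise functions is necessary.

**Proposition 1** *For infinitely many $n$, there is a function on $\{0,1\}^n$ with $\Gamma=O(1)$ and $\tau_\beta\ge e^{\Omega(n)}$ for all $\beta\ge1$. It is a sum of $0/1$-valued terms in three variables, and each variable occurs in $O(1)$ terms.*

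**Proof:** For a large constant $\Delta$ and large even $N$, take a $\Delta$-regular expander on $N$ vertices in which every bisection cuts at least $30N$ edges. Each vertex $v$ carries a bit $s_v$. Each ordered pair $(v,w)$ of adjacent vertices carries a gadget with two further bits $u,u'$ and cost

$$s_v(1-u)(1-u')+(1-s_w)uu'\in\{0,1\}.$$

Let $\mathcal Z$ be the total cost. There are $n=(2\Delta+1)N$ variables.

Fix a field $h$, and let $\alpha u+\alpha'u'$ be its part on one gadget. Given $s$, the least value of this gadget is

$$\min\{s_v,\ \alpha,\ \alpha',\ \alpha+\alpha'+1-s_w\}.$$

If $\max\{\alpha,\alpha'\}\ge0$, the last entry can be omitted. Otherwise the first can be omitted. So the minimum depends on at most one vertex bit, and minimising $\mathcal Z+h$ over all gadget bits leaves an affine function $g(s)$.

From any configuration, first optimise the gadgets one by one. Then move $s$ to a minimiser of $g$ one bit at a time, re-optimising the $2\Delta$ affected gadgets in each stage. No stage ends higher than it starts. Along a sorted path, each stage rises by at most $2\Delta$. Hence $\Gamma\le2\Delta$.

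Now take $h=0$ and put $\omega=e^{-\beta}$. Summing over the bits of one gadget gives $3+\omega$ if $s_v=s_w$, and gives $4$ or $2+2\omega$ in the two other cases. Each edge carries both orientations. So the marginal distribution of $s$ is proportional to $\vartheta^{-\mathrm{cut}(s)}$, where

$$\vartheta=\frac{(3+\omega)^2}{8+8\omega}=1+\frac{(1-\omega)^2}{8+8\omega}\ge1.03\qquad(\beta\ge1).$$

Thus $\pi\{|s|=N/2\}\le2^N\cdot1.03^{-30N}\le(5/6)^N$. By symmetry, $S=\{|s|<N/2\}$ has probability $1/2-o(1)$. Apply (4) and Theorem 1. **q.e.d.**

We can now return to the schedule (3). In the next theorem, $R$ is the range of the function on which the chain runs, and the initial distribution is arbitrary.

**Theorem 4** *There is an absolute constant $K$ such that the following statements hold with $M=\big(nq(1+R/C)\big)^K$ and any $0<\delta<1$.*

*(i) If $\mathcal Z$ is pairwise, $C\ge32\Gamma$ and $k\ge Me^{Kn\Gamma/C}$, then*

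$$\|\mathbf a(k)-\pi_{\beta_k}\|_{TV}\le k^{-1/4}.$$

*(ii) Let $\mathcal Z$ be pairwise, and add a field whose values $h_i(a)$ are independent with densities at most $\varphi$. Let $0<\eta<1$ and $\theta=q\varphi/\eta$, and suppose $0<\Gamma\le n/\theta$. Put*

$$C=32\,(n\Gamma^2/\theta)^{1/3},\qquad\Lambda=n^{2/3}(\theta\Gamma)^{1/3}.$$

*With probability at least $1-\eta$, the field has the following property. For $k\ge Me^{K\Lambda}+\ln^4(1/\delta)$, the chain visits an optimum of $\mathcal Z+h$ within $2k$ steps with probability at least $1-\delta$.*

*(iii) Let $\mathcal Z$ be any real function on $Q^n$, let $C\ge4\Gamma$, and let $\varepsilon>0$. For*

$$k\ge(nq)^{C/\varepsilon}+M+\ln^4(1/\delta),$$

*the chain visits a configuration of value at most $\min\mathcal Z+\varepsilon n$ within $2k$ steps with probability at least $1-\delta$.*

**Proof:** We take $K$ sufficiently large. Throughout, $k\ge2^K$ and $nq(1+R/C)\le k^{1/K}$.

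(i) Put $L=\ln(k+2)$ and $\beta=\beta_k$. Then $4\beta\Gamma\le L/8$ and $n\beta\Gamma\le L^2/K$. Also $512n^2m^2\le(nq)^{13}\le k^{13/K}$. So Theorem 2 gives $\max\{\tau_\beta,m\}\le k^{1/4}$.

Let $t=\lceil k^{1/3}\rceil$. For $k-t<i\le k$ and any increase $y>0$ of the objective function,

$$0\le e^{-\beta_iy}-e^{-\beta y}\le(\beta-\beta_i)\,y\,e^{-\beta_iy}\le\frac{\beta-\beta_i}{\beta_i}\le\frac tk.$$

Hence the last $t$ steps can be coupled with $t$ steps of $P_\beta$, with failure probability at most $t^2/k$. Moreover, $-\ln\min\pi_\beta\le n\ln q+LR/C\le Lk^{1/K}$. By (5), the distance to $\pi_\beta$ is at most

$$t^2/k+\exp\big(Lk^{1/K}-k^{1/12}\big)\le k^{-1/4}.$$

This estimate holds whatever the configuration at time $k-t$ is.

(ii) The function $\mathcal Z+h$ is pairwise with stable depth $\Gamma$. For its Gibbs distribution at any $\beta>0$, subadditivity of entropy gives

$$-\ln\pi_\beta(\mathcal F_{\min})\le H(\pi_\beta)\le\sum_{i,a}\mathrm{ent}\big(\pi_\beta\{x_i=a\}\big).$$

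When all other field values are fixed, $\pi_\beta\{x_i=a\}=1/(1+e^{\beta h_i(a)+c})$ for some constant $c$. The corresponding summand therefore has expectation at most

$$\frac\varphi\beta\int_0^1\frac{\mathrm{ent}(p)}{p(1-p)}\,dp=\frac{2\varphi}{\beta}\sum_{j\ge1}j^{-2}<\frac{4\varphi}\beta.$$

Take $\beta^*=\Lambda/C$. By Markov's inequality, with probability at least $1-\eta$,

$$-\ln\pi_{\beta^*}(\mathcal F_{\min})\le4n\theta/\beta^*=128\Lambda.$$

Fix such a field. Since $\pi_\beta(\mathcal F_{\min})$ is nondecreasing in $\beta$, we have $\pi_{\beta_i}(\mathcal F_{\min})\ge2k^{-1/4}$ for all $i\ge k$.

Our choices give $C\ge32\Gamma$ and $n\Gamma/C=\Lambda/32$, so (i) applies at all times $i\ge k$. The interval $(k,2k]$ contains at least $\sqrt k$ disjoint windows of length $\lceil(2k)^{1/3}\rceil$. Given everything before it, each window ends in an optimum with probability at least $k^{-1/4}$. All windows fail with probability at most $\exp(-k^{1/4})\le\delta$.

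(iii) Normalise $\min\mathcal Z=0$, and let $U=\{\mathcal Z>\varepsilon n\}$, which we may assume to be nonempty. For $x\in U$, the function $\varepsilon\,\mathrm{dist}(x,\cdot)$ is a field, and $x$ does not minimise $\mathcal Z+\varepsilon\,\mathrm{dist}(x,\cdot)$. So there is a path from $x$ to some $y$ with $\mathcal Z(y)+\varepsilon\,\mathrm{dist}(x,y)<\mathcal Z(x)$, all of whose points $z$ satisfy

$$\mathcal Z(z)+\varepsilon\,\mathrm{dist}(x,z)\le\mathcal Z(x)+\Gamma.\tag{11}$$

Repeat this from $y$ until the path leaves $U$. By the triangle inequality, (11) holds on the whole path.

Let $S\subseteq U$ have wall $W$, and suppose $e^{\beta\varepsilon}\ge nq$. The path from any $x\in S$ meets $W$. Hence (11) gives

$$\pi(S)\le e^{\beta\Gamma}\sum_{z\in W}\pi(z)\sum_xe^{-\beta\varepsilon\,\mathrm{dist}(x,z)}=e^{\beta\Gamma}\pi(W)\big(1+(q-1)e^{-\beta\varepsilon}\big)^n\le e^{1+\beta\Gamma}\pi(W).$$

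Thus $\Phi_U\ge e^{-1-\beta\Gamma}/m$. For $k<i\le2k$, we have $e^{\beta_i\varepsilon}\ge nq$ and $e^{2\beta_i\Gamma}\le2\sqrt k$. By Theorem 1, the submatrix of $P_{\beta_i}$ indexed by $U$ has norm at most $\zeta=\exp\big(-1/(30m^2\sqrt k)\big)$.

Let $g_i(x)$ be the probability of being at $x$ at time $i$ and in $U$ at all times $k,\dots,i$. Put $\|g\|_i^2=\sum_xg(x)^2e^{\beta_i\mathcal Z(x)}$. By reversibility,

$$\|g_i\|_i\le\zeta\,\|g_{i-1}\|_i\le\zeta\,e^{(\beta_i-\beta_{i-1})R/2}\,\|g_{i-1}\|_{i-1}.$$

Since $\|g_k\|_k\le e^{\beta_kR/2}$, the Cauchy–Schwarz inequality yields

$$\sum_xg_{2k}(x)\le q^{n/2}(2k+2)^{R/(2C)}\exp\Big(-\frac{\sqrt k}{30m^2}\Big)\le\exp(-k^{1/4})\le\delta.$$

**q.e.d.**

## 4 Concluding Remarks

For pairwise functions over a fixed alphabet, the stable depth decides whether relaxation can be exponentially slow at some temperature and in some field. Example 3 and Proposition 1 show that both the supremum over fields and the restriction to pairs are needed.

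The upper bound of Theorem 2 uses $\Gamma$ only through Lemma 1. So if an Ising model with arbitrary couplings relaxes exponentially slowly at a fixed temperature, then some induced subsystem, taken without a field, has a configuration that is separated from its negative by a barrier of linear height.

The bound of Theorem 2 is not polynomial for bounded $\beta\Gamma$. Where the cut-width is comparable to $\Gamma$, the bound of [3] is better. We do not know whether the term $\sqrt{n\beta\Gamma}$ is necessary. Theorem 3 removes it for barriers between distance levels, and it remains open whether $\tau_\beta\le(nq)^{O(1+\beta\Gamma)}$ holds for every pairwise function.

## References

1. G. Ajjanagadde and Y. Polyanskiy. Adder MAC and Estimates for Rényi Entropy. In *Proc. 53rd Allerton Conference*, 2015.
2. A. Albrecht and C.K. Wong. On Logarithmic Simulated Annealing. In *Proc. IFIP TCS 2000*, LNCS 1872, 2000.
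3. N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber Dynamics on Trees and Hyperbolic Graphs. *Probab. Theory Related Fields*, 131:311–340, 2005.
4. P. Caputo and A. Sinclair. Nonlinear Dynamics for the Ising Model. arXiv:2305.18788, 2023.
5. O. Catoni. Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules. *Annals of Probability*, 20:1109–1146, 1992.
6. V. Černý. Thermodynamical Approach to the Traveling Salesman Problem: An Efficient Simulation Algorithm. *J. Optim. Theory Appl.*, 45:41–51, 1985.
7. M. Dyer, C. Greenhill, and H. Müller. Counting Independent Sets in Graphs with Bounded Bipartite Pathwidth. arXiv:1812.03195, 2018.
8. B. Hajek. Cooling Schedules for Optimal Annealing. *Math. Oper. Res.*, 13:311–329, 1988.
9. R. Holley and D. Stroock. Simulated Annealing via Sobolev Inequalities. *Comm. Math. Phys.*, 115:553–569, 1988.
10. M. Jerrum and A. Sinclair. Approximating the Permanent. *SIAM J. Comput.*, 18:1149–1178, 1989.
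11. S. Kirkpatrick, C.D. Gelatt, Jr., and M.P. Vecchi. Optimization by Simulated Annealing. *Science*, 220:671–680, 1983.
12. G.F. Lawler and A.D. Sokal. Bounds on the $L^2$ Spectrum for Markov Chains and Markov Processes: A Generalization of Cheeger's Inequality. *Trans. Amer. Math. Soc.*, 309:557–580, 1988.
13. J.L. Lebowitz. GHS and Other Inequalities. *Comm. Math. Phys.*, 35:87–92, 1974.
14. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D.X. Wu. Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains. arXiv:2405.20849, 2024.
15. A. Nolte and R. Schrader. A Note on the Finite Time Behavior of Simulated Annealing. *Math. Oper. Res.*, 25:476–484, 2000.
16. G.H. Sasaki and B. Hajek. The Time Complexity of Maximum Matching by Simulated Annealing. *J. ACM*, 35:387–403, 1988.
17. A. Sinclair and M. Jerrum. Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains. *Information and Computation*, 82:93–133, 1989.
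18. D. Skachkov and Y. Dorn. Single-Vertex Metropolis on Minor-Free Graphs: A General EPTAS. arXiv:2611.22023, 2026.
19. F. Topsøe. Bounds for Entropy and Divergence for Distributions over a Two-Element Set. *J. Inequal. Pure Appl. Math.*, 2(2), 2001.
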